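\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\TFIDF}{\textit{TF-IDF}}

\begin{document}

\title{\bf An exact test characterization of the TF--IDF family of term-weighting schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Term frequency--inverse document frequency (TF--IDF) resembles the negative logarithm of a $p$-value, but the known links with Fisher's exact test either carry correction terms or require artificial document collections. This paper determines all length-normalized scores that are exactly negative log tail probabilities. The null hypothesis may be any bag-of-words language model, with arbitrary word burstiness and arbitrary dependence between terms. We ask only that concatenating copies of a document leave its score unchanged. We prove that the tail probability must then be an average of $\exp(-\text{TF--IDF})$ over a uniquely determined distribution of latent topics. It follows that a scheme of the form $f(\text{TF})\times\text{IDF}$ is exact for all values of IDF if and only if $f$ is a Bernstein function, and that the BM25 formula is the unique minimax estimate of an exact weight from its IDF. We also exhibit a contingency table on which Fisher's exact test matches TF--IDF, within explicit bounds that hold for every collection. This test is valid in finite samples. It shows that a weight $f(\text{TF})\times\text{IDF}$ with estimated IDF yields a valid $p$-value precisely when $f$ saturates and the document frequency is increased by a sufficient pseudo-count. For BM25 with parameter $k_1$, the least such pseudo-count is $k_1/2$.
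\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Term frequency--inverse document frequency} (TF--IDF) weights a term in a document by multiplying its count there by the negative logarithm of the fraction of documents that contain it \citep{SparckJones1972,Salton1973}. Its descendants, BM25 foremost among them, first divide the count by a measure of document length and then pass it through a concave transform. These ingredients were chosen largely on empirical grounds.

\citet{Sheridan2025} proposed that TF--IDF be understood as the negative logarithm of a $p$-value. They related Fisher's exact test to a TF--IDF variant plus correction terms. They obtained TF--IDF itself as a limit, for collections in which each document contains either no occurrence of the term or nothing else. They then asked for these restrictions to be lifted by means of a model of word burstiness, and for the rest of the TF--IDF family to be brought into the same framework. Behind both requests lies a question that no single derivation can answer. Which scores are negative log $p$-values, and is TF--IDF special among them?

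This paper answers that question for length-normalized scores. Consider a document of relative length $\rho$ in which $m$ query terms occur $k_1,\ldots,k_m$ times. Suppose that its score $W(k,\rho)$ is the negative logarithm of the probability of counts at least this large, under some bag-of-words model. Suppose also that repeating the document does not change its score. We prove that
\[
e^{-W(k,\rho)}=\E\exp\Big(-\sum_{i=1}^m \frac{k_i}{\rho}\log\frac{1}{Q_i}\Big)
\]
for a random vector $Q\in[0,1]^m$ whose law is unique. Conversely, every such formula has both properties. The sum inside the exponential is the TF--IDF score, computed in a latent topic where a fraction $Q_i$ of the average-length documents contain the $i$'th term. Linearity in term frequency, the logarithm of a \emph{document} proportion, and additivity over terms are thus all conclusions of the theorem.

This characterization is our primary contribution, and it leads to a complete list of the exact schemes of product form. Our second contribution concerns document frequencies estimated from data. We show that Fisher's exact test does track TF--IDF in every collection, provided that it is applied to a different contingency table. That test remains valid in finite samples, and it gives a statistical reason for both the saturation and the half-count in BM25.

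Section~\ref{sec:background} fixes the language models, scores and tests under study. Section~\ref{sec:related-work} reviews earlier work. Section~\ref{sec:main} proves the characterization, Theorem~\ref{thm:main}, and three corollaries. Section~\ref{sec:fisher} treats estimated document frequencies in Theorem~\ref{thm:fisher} and Corollary~\ref{cor:half}. Section~\ref{sec:numerical} gives numerical illustrations, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Background}\label{sec:background}

This section sets out the null models, the weighting schemes, and the sense in which a scheme can be an exact test.

\subsection{Modeling framework}

We follow the notation of \citet{Sheridan2025} where possible; see Table~\ref{tab:notation}. We fix $m$ terms of interest, which may be a single term or the terms of a query. Logarithms are natural, $\N=\{0,1,2,\ldots\}$, $0^0=1$, and inequalities between vectors are read coordinatewise.

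\begin{table}[th]
\centering
\begin{tabular}{p{3cm}p{11.5cm}}
Symbol & Description\\
\midrule
$d$ & Number of documents in the collection\\
$n_{ij}$ & Count of the $i$'th term in the $j$'th document\\
$n_j$ & Length of the $j$'th document\\
$\rho_j$ & Relative length: $n_j$ divided by the mean document length\\
$b_i$ & Number of documents in which the $i$'th term occurs\\
$k\in\N^m$ & A possible vector of counts in one document\\
$\rho$ & A possible relative length (a positive rational number)\\
\midrule
\end{tabular}
\caption{Notation used throughout the paper.}
\label{tab:notation}
\end{table}

A \emph{bag-of-words model} for documents of length $L$ is specified by a random vector $\Theta\in[0,1]^m$ with $\sum_i\Theta_i\le1$. Given $\Theta$, the $L$ tokens are independent, and each is the $i$'th term with probability $\Theta_i$. The remaining probability goes to the rest of the vocabulary. We write $N=(N_1,\ldots,N_m)$ for the resulting counts. The law of $\Theta$ is unrestricted and may vary with document length in any way. The multinomial model, the Dirichlet-multinomial model and latent Dirichlet allocation are special cases.

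\subsection{TF--IDF family term-weighting schemes}

The classical weight is $\TFIDF(i,j)\defeq n_{ij}\log(d/b_i)$. Many of its variants have the form $f(n_{ij}/\rho_j)\log(d/b_i)$. Here $f$ is a \emph{TF transform}: a function from $[0,\infty)$ to itself that is continuous on $(0,\infty)$ and has $f(0)=0$ and $f(1)=1$. The BM25 transform \citep{Robertson2009} is
\[
f_K(x)\defeq\frac{(K+1)x}{x+K},
\]
where $K>0$ is the parameter usually written $k_1$. Until Section~\ref{sec:fisher}, we treat the IDF factor as a known constant $u>0$.

More generally, a \emph{score} is any function $W(k,\rho)$ with values in $[0,\infty]$. We call it \emph{length-invariant} if
\begin{equation}\label{eq:invariance}
W(rk,r\rho)=W(k,\rho)\qquad\text{for all $k$, all $\rho$, and $r=1,2,\ldots$}
\end{equation}
This says that $r$ concatenated copies of a document receive the same score as one copy. It is equivalent to $W$ being a function of $k/\rho$, and it expresses the verbosity hypothesis of \citet{Robertson1994}.

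A score is a \emph{TF--IDF mixture} if, for some random vector $Q\in[0,1]^m$,
\begin{equation}\label{eq:mixture}
e^{-W(k,\rho)}=\E\prod_{i=1}^m Q_i^{k_i/\rho}\qquad\text{for all $k$ and $\rho$.}
\end{equation}
A constant vector $Q=q$ gives the plain TF--IDF score $\sum_i(k_i/\rho)\log(1/q_i)$.

\subsection{Exact tests}

The one-tailed Fisher's exact test conditions on the margins of a $2\times2$ table and reports the hypergeometric probability that the upper left cell is at least as large as observed. \citet{Sheridan2025} classify all tokens of the collection by whether they are the $i$'th term and whether they lie in the $j$'th document. We write $H_{ij}$ for the resulting $p$-value.

We keep the one-tailed form of the test and leave the null model free. A score $W$ is \emph{exact at $\rho$} if there are bag-of-words models, with lengths $L$ tending to infinity, for which
\begin{equation}\label{eq:exact}
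\Pr(N\ge k)\longrightarrow e^{-W(k,\rho)}\qquad\text{for every }k\in\N^m.
\end{equation}
It is \emph{exact} if it is exact at every $\rho$. The models used for different values of $\rho$ need not be related.

A formula in $k$ and $\rho$ is meant to apply to collections of any mean document length, and Eq.~\eqref{eq:exact} asks only that it be correct in the limit. For one term, Lemma~\ref{lem:poisson} shows that this is the same as being correct at every length. In that case $e^{-W}$ is the usual one-tailed $p$-value. For several terms it is the joint tail probability, that is, the fraction of null documents at least as rich as the observed one in every query term.

\section{Related work}\label{sec:related-work}

\citet{Robertson2004} and \citet{Roelleke2013} review the justifications of TF--IDF. The significance testing approach grew out of the experiments of \citet{Sheridan2024} and was developed by \citet{Sheridan2025}. More recently, \citet{Ahmed2026} found two TF--IDF variants among the summands of an approximate penalized likelihood-ratio statistic for word burstiness. Their argument builds on the Dirichlet-multinomial calculation of \citet{Elkan2005} and, as they point out, does not supply a $p$-value.

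Several ingredients of our account have precedents. \citet{Church1995} model term counts by Poisson mixtures. \citet{Amati2002} derive weights from geometric and other models of randomness. Closest to our setting, \citet{Clinchant2010} score a term by the negative log survival function of a chosen continuous distribution, evaluated at the normalized count. They relate burstiness to the concavity constraint of \citet{Fang2004}. \citet{Wu2009} read TF--IDF as $-\log q^k$ for independent occurrences, and interpret the BM25 exponent $2k/(k+1)$ as lying between independent and fully dependent occurrences. \citet{Roelleke2015} extend this idea to other exponents.

These works proceed from a chosen model or dependence assumption to a formula, and the easy direction of Theorem~\ref{thm:main} belongs to that tradition. To our knowledge, the converse is new. It shows that no other length-invariant formula can arise from any bag-of-words model.

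Our tools are classical. For Bernstein functions we use \citet{Schilling2012}; \citet{Debowski2026} applies them to the different problem of vocabulary growth. The final step of Corollary~\ref{cor:minimax} is the minimax property of the harmonic mean \citep{Polya1950}. Theorem~\ref{thm:fisher} is similar in spirit to the binomial prediction limits of \citet{Thatcher1964}, and uses a stochastic comparison found in \citet{Boland2002}.

\section{From exact tests to TF--IDF}\label{sec:main}

In this section we characterize the length-invariant exact scores. The argument has three steps. Tail probabilities have a natural extension to fractional counts. Invariance under doubling, which is assumed only for whole counts, persists for fractional counts. We may therefore halve a document repeatedly, and at very small counts every tail probability takes the TF--IDF form.

For $z>0$ and $\lambda\in[0,\infty]$, let
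\[
G(z,\lambda)\defeq\frac{1}{\Gamma(z)}\int_0^\lambda x^{z-1}e^{-x}\,dx,
\]
and put $G(0,\lambda)\defeq1$. Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit rate Poisson process. For an integer $k\ge1$, we have $G(k,\lambda)=\Pr(\tau_k\le\lambda)$, which is the probability that a Poisson variable of mean $\lambda$ is at least $k$.

\begin{lemma}\label{lem:poisson}
A score $W$ is exact at $\rho$ if and only if there is a random vector $\Lambda\in[0,\infty]^m$ with
\begin{equation}\label{eq:poisson}
e^{-W(k,\rho)}=\E\prod_{i=1}^m G(k_i,\Lambda_i)\qquad\text{for all }k\in\N^m.
\end{equation}
If this holds and $m=1$, then for every $L$ there is a bag-of-words model of length $L$ with $\Pr(N\ge k)=e^{-W(k,\rho)}$ for $0\le k\le L$.
\end{lemma}

\begin{proof}
Fix $k$, and let $h_L(\theta)$ be the probability that $N\ge k$ when $\Theta=\theta$. We claim that
\[
\sup_\theta\Big|h_L(\theta)-\prod_iG(k_i,L\theta_i)\Big|\longrightarrow0\qquad\text{as }L\to\infty.
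\]
If not, the difference stays away from zero along a sequence for which $L\theta$ converges to some $\lambda\in[0,\infty]^m$. The counts with $\lambda_i=\infty$ tend to infinity in probability. The other counts converge jointly to independent Poisson variables. Both terms of the difference therefore tend to $\prod_iG(k_i,\lambda_i)$, a contradiction.

If $W$ is exact at $\rho$, pass to a subsequence along which $L\Theta$ converges in law on the compact space $[0,\infty]^m$. The limit $\Lambda$ satisfies Eq.~\eqref{eq:poisson}. Conversely, given $\Lambda$, the choice $\Theta_i=\min(\Lambda_i/L,1/m)$ yields Eq.~\eqref{eq:exact}.

Finally, let $m=1$ and take the Poisson process independent of $\Lambda$. Given $\tau_{L+1}$, the first $L$ arrivals are the order statistics of independent uniform points in $[0,\tau_{L+1}]$. The number $N$ of them lying in $[0,\Lambda]$ is thus conditionally binomial with $\Theta=\min(1,\Lambda/\tau_{L+1})$. For $1\le k\le L$, we have $N\ge k$ exactly when $\tau_k\le\Lambda$.
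\end{proof}

The right side of Eq.~\eqref{eq:poisson} makes sense for real $k_i\ge0$. The next lemma, which is the key step, carries invariance over to these values.

\begin{lemma}\label{lem:doubling}
Let $\mu_1$ and $\mu_2$ be finite measures on $[0,\infty]$, and put $\phi_a(z)\defeq\int G(z,\lambda)\,\mu_a(d\lambda)$ for $a=1,2$. If $\phi_2(2z)=\phi_1(z)$ for every positive integer $z$, then $\phi_2(2z)=\phi_1(z)$ for every real $z>0$.
\end{lemma}

\begin{proof}
The strategy is to write both sides as moments of positive measures and show that the moments determine the measure. Let $S_a(x)=\mu_a([x,\infty])$. By Tonelli's theorem,
\[
\Gamma(z)\phi_a(z)=\int_0^\infty x^{z-1}e^{-x}S_a(x)\,dx.
\]
Legendre's duplication formula can be written as
\[
\frac{\Gamma(2z)}{\Gamma(z)}=\frac{2}{\sqrt\pi}\,4^{z-1}\Gamma(z+\tfrac12)=\frac{2}{\sqrt\pi}\int_0^\infty(4v)^{z-1}v^{1/2}e^{-v}\,dv.
\]
Hence, for every $z>0$,
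\begin{align*}
\Gamma(2z)\phi_1(z)&=\frac{2}{\sqrt\pi}\int_0^\infty\!\!\int_0^\infty(4xv)^{z-1}\,v^{1/2}e^{-x-v}S_1(x)\,dx\,dv=\int y^{z-1}\,\sigma_1(dy),\\
\Gamma(2z)\phi_2(2z)&=\int_0^\infty(x^2)^{z-1}\,xe^{-x}S_2(x)\,dx=\int y^{z-1}\,\sigma_2(dy).
\end{align*}
Here $\sigma_1$ and $\sigma_2$ are the finite measures on $(0,\infty)$ obtained from the substitutions $y=4xv$ and $y=x^2$. They do not depend on $z$.

Taking $z=r+1$ shows that $\sigma_1$ and $\sigma_2$ have the same $r$'th moment for each $r\in\N$. This moment is at most $M(2r+1)!$, where $M$ is the total mass of $\mu_1$. For $|t|<1$, it follows that
\[
\int\cosh(t\sqrt y)\,\sigma_1(dy)=\int\cosh(t\sqrt y)\,\sigma_2(dy)\le M\sum_{r\ge0}(2r+1)t^{2r}<\infty.
\]
These integrals are the moment generating functions of the symmetrized images of $\sigma_1$ and $\sigma_2$ under $y\mapsto\pm\sqrt y$. A moment generating function that is finite near zero determines its measure. Thus $\sigma_1=\sigma_2$, and the two expressions above agree for all $z>0$.
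\end{proof}

The last lemma quantifies the familiar power law behavior of a gamma distribution with small shape parameter. Put $\eta(z)\defeq z+z\log(1+z)$.

\begin{lemma}\label{lem:gamma}
For all $z\ge0$ and $\lambda\in[0,\infty]$,
\[
e^{-\eta(z)}\min(1,\lambda)^z\le G(z,\lambda)\le e^{\eta(z)}\min(1,\lambda)^z.
\]
\end{lemma}

\begin{proof}
The cases $z=0$ and $\lambda=0$ are immediate. For $z>0$ and $0<\lambda\le1$,
\[
\Gamma(1+z)\,\lambda^{-z}G(z,\lambda)=\int_0^1e^{-\lambda t}\,zt^{z-1}\,dt.
\]
The density $zt^{z-1}$ has mean $z/(z+1)\le z$, so by Jensen's inequality the integral lies in $[e^{-z},1]$. The derivative of $\log\Gamma(1+z)$ lies between $-1$ and $\log(1+z)$, whence $-z\le\log\Gamma(1+z)\le z\log(1+z)$. This proves the claim for $\lambda\le1$. For $\lambda>1$, use $G(z,1)\le G(z,\lambda)\le1$.
\end{proof}

We can now state the main result. Its second part covers the case in which the hypotheses hold over only a finite range of lengths.

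\begin{theorem}\label{thm:main}
Let $W$ be a score for $m\ge1$ terms.
\begin{enumerate}[(a)]
\item $W$ is length-invariant and exact if and only if it is a TF--IDF mixture. The law of $Q$ in Eq.~\eqref{eq:mixture} is then unique.
\item Fix $\rho$ and $J\in\N$. Suppose only that $W$ is exact at $\rho,\rho/2,\ldots,\rho/2^J$, and that $W(2k,2\rho')=W(k,\rho')$ for all $k$ and for $\rho'=\rho/2,\ldots,\rho/2^J$. Then there is a TF--IDF mixture $W^*$ such that, for every $k$, either $W(k,\rho)=W^*(k,\rho)=\infty$ or
\[
|W(k,\rho)-W^*(k,\rho)|\le\sum_{i=1}^m\eta(2^{-J}k_i).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with part (b). For each of the $J+1$ lengths $\rho'$, let $\Lambda^{\rho'}$ be given by Lemma~\ref{lem:poisson}, and define
\[
\phi_{\rho'}(z)\defeq\E\prod_{i=1}^mG(z_i,\Lambda^{\rho'}_i),\qquad z\in[0,\infty)^m.
\]
We claim that, for $\rho'=\rho/2,\ldots,\rho/2^J$,
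\begin{equation}\label{eq:fractional}
\phi_{2\rho'}(2z)=\phi_{\rho'}(z)\qquad\text{for all }z\in[0,\infty)^m.
\end{equation}
By hypothesis this holds on $\N^m$. Suppose that it holds on $[0,\infty)^{r-1}\times\N^{m-r+1}$. Fix all coordinates but the $r$'th of a point $z$ in that set, and define
\begin{align*}
\mu_1(A)&=\E\Big[\mathbf 1\{\Lambda^{\rho'}_r\in A\}\prod_{i\ne r}G(z_i,\Lambda_i^{\rho'})\Big],\\
\mu_2(A)&=\E\Big[\mathbf 1\{\Lambda^{2\rho'}_r\in A\}\prod_{i\ne r}G(2z_i,\Lambda_i^{2\rho'})\Big].
\end{align*}
These finite measures satisfy the hypothesis of Lemma~\ref{lem:doubling}, so the identity extends to every real $z_r>0$. Induction on $r$ proves Eq.~\eqref{eq:fractional}.

Put $\varepsilon=2^{-J}$. Applying Eq.~\eqref{eq:fractional} a total of $J$ times gives
\[
e^{-W(k,\rho)}=\phi_\rho(k)=\phi_{\varepsilon\rho}(\varepsilon k)=\E\prod_iG(\varepsilon k_i,\Lambda_i^{\varepsilon\rho}).
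\]
Let $Q_i=\min(1,\Lambda_i^{\varepsilon\rho})^{\varepsilon\rho}$. By Lemma~\ref{lem:gamma}, the last expectation is within a factor $\exp\sum_i\eta(\varepsilon k_i)$ of $\E\prod_iQ_i^{k_i/\rho}$. This proves part (b).

Next, suppose that $W$ is length-invariant and exact. Fix a positive integer $r$ and apply part (b) at $\rho=r$ for every $J$. The resulting vectors $(Q_1^{1/r},\ldots,Q_m^{1/r})$ lie in $[0,1]^m$, so along a subsequence they converge in law to a vector $V^{(r)}$. Monomials are continuous and $\eta(2^{-J}k_i)\to0$. Therefore
\[
e^{-W(k,r)}=\E\prod_i\big(V_i^{(r)}\big)^{k_i}\qquad\text{for all }k\in\N^m.
\]
Now set $Q=V^{(1)}$. Since $W(rk,r)=W(k,1)$, the coordinatewise $r$'th power of $V^{(r)}$ has the same mixed moments as $Q$. Mixed moments determine a law on $[0,1]^m$, so the two vectors have the same law. For $\rho=r/r'$ with $r'$ a positive integer, we conclude that
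\[
e^{-W(k,\rho)}=e^{-W(r'k,r)}=\E\prod_iQ_i^{r'k_i/r}=\E\prod_iQ_i^{k_i/\rho}.
\]
Uniqueness follows because the values at $\rho=1$ are the mixed moments of $Q$.

Conversely, a TF--IDF mixture is plainly length-invariant. Let $E_1,\ldots,E_m$ be independent standard exponential variables, independent of $Q$, and put
\begin{equation}\label{eq:rate}
\Lambda_i=\frac{E_i}{Q_i^{-1/\rho}-1},
\end{equation}
read as $0$ if $Q_i=0$ and as $\infty$ if $Q_i=1$. Given $Q$, these rates are independent, and for $k_i\ge1$,
\[
\E[G(k_i,\Lambda_i)\mid Q]=\E\big[\exp\big(-(Q_i^{-1/\rho}-1)\tau_{k_i}\big)\,\big|\,Q\big]=Q_i^{k_i/\rho}.
\]
Thus Eq.~\eqref{eq:poisson} holds, and $W$ is exact by Lemma~\ref{lem:poisson}.
\end{proof}

The theorem identifies the null distribution of the counts as well as the score. A document first draws a latent topic $Q$. Its counts are then independent and geometric, and at $\rho=1$ it contains the $i$'th term with probability $Q_i$. Hence $\log(1/Q_i)$ is the IDF within the topic. The map from the law of $Q$ to $e^{-W}$ is an affine bijection. The plain TF--IDF scores therefore give precisely the extreme points of the set of length-invariant tail probabilities.

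Doubling is a borderline case, in that the analogous statement for tripling is false. Take $m=1$ and
\[
T(x)=e^{-x}+\tfrac1{20}e^{-4x}\sin(\pi x).
\]
We check that $T(k/\rho)$ has the form of Eq.~\eqref{eq:poisson} whenever $\rho$ is an integer power of $3$. If $\rho\le1$, then $T(k/\rho)=e^{-k/\rho}$. If $h=1/\rho\le1/3$, put $a=e^h-1$ and $\zeta=e^{(4-\pi\sqrt{-1})h}-1$. Then $T(kh)=\int_0^\infty G(k,\lambda)g(\lambda)\,d\lambda$ for all $k\in\N$, where
\[
g(\lambda)=ae^{-a\lambda}+\tfrac1{20}\operatorname{Im}\big(\zeta e^{-\zeta\lambda}\big).
\]
The concave function $3h+\log\cos(\pi h)$ is nonnegative at $0$ and at $1/3$, so $\operatorname{Re}\zeta\ge a$. Also $|\zeta|\le e^{5.1h}-1\le14h\le14a$. Thus $g$ is a probability density. Yet $T$ does not come from a TF--IDF mixture, since its values at the integers would force $Q=1/e$, while $T(1/3)\ne e^{-1/3}$.

We turn to schemes of product form for a single term. A TF transform is a \emph{Bernstein function} if, for $x>0$,
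\[
f(x)=a_0+a_1x+\int_{(0,\infty)}(1-e^{-xy})\,\nu(dy)
\]
with $a_0,a_1\ge0$ and a measure $\nu$ satisfying $\int\min(1,y)\,\nu(dy)<\infty$.

\begin{corollary}\label{cor:bernstein}
Let $f$ be a TF transform. The score $f(k/\rho)\,u$ is exact for every $u>0$ if and only if $f$ is a Bernstein function. In that case $u=\log(1/q)$, where $q$ is the null probability that a document of mean length contains the term.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} and continuity, the score is exact if and only if $e^{-uf(x)}=\E Q^x$ for all $x>0$ and some $Q\in[0,1]$. Writing $Q=e^{-Y}$, this says that $e^{-uf}$ is the Laplace transform of a measure on $[0,\infty)$. Such a measure has mass at most one because $f\ge0$, and any missing mass is placed at $Q=0$. A nonnegative function $f$ on $(0,\infty)$ has this property for every $u>0$ if and only if it is a Bernstein function \citep[Theorems~1.4, 3.2 and~3.7]{Schilling2012}. The last assertion is the case $k=\rho=1$.
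\end{proof}

Table~\ref{tab:schemes} lists familiar transforms together with their latent topic distributions. Each entry is verified by computing $\E e^{-xY}$. By contrast, a transform with a corner, such as $\min(x,2)$ or $\max(0,1+\log x)$, is exact for no value of $u$, because $\E Q^x$ is analytic for $x>0$.

\begin{table}[th]
\centering
\begin{tabular}{llp{8cm}}
Scheme & $f(x)$ for $x>0$ & Law of the within-topic IDF, $Y=\log(1/Q)$\\
\midrule
Raw TF & $x$ & Constant, equal to $u$\\
Square root & $\sqrt x$ & Positive stable of index $1/2$\\
Logarithmic & $\log(1+x)/\log2$ & Gamma with shape $u/\log 2$ and rate $1$\\
BM25 & $(K+1)x/(x+K)$ & Sum of a Poisson number, with mean $(K+1)u$, of exponential variables of rate $K$\\
Binary & $1$ & $0$ with probability $e^{-u}$, and $\infty$ otherwise\\
\midrule
\end{tabular}
\caption{Members of the TF--IDF family that are exact tests.}
\label{tab:schemes}
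\end{table}

If a scheme need only be correct to first order for rare terms, the answer is a larger class. It is described by the concavity constraint that \citet{Fang2004} proposed as a retrieval heuristic.

\begin{corollary}\label{cor:concave}
Let $f$ be a TF transform. There are exact scores $W_u$, not necessarily length-invariant, with $W_u(k,\rho)/u\to f(k/\rho)$ as $u\to\infty$ for all $k$ and $\rho$, if and only if $f$ is concave.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(b) with $J=0$, the sequence $k\mapsto W_u(k,\rho)$ is within $\eta(k)$ of a sequence $-\log\E Q^{k/\rho}$. The latter is concave in $k$ by the Cauchy--Schwarz inequality. Dividing by $u$ shows that $k\mapsto f(k/\rho)$ is concave for every $\rho$, and so $f$ is concave by continuity.

Conversely, let $x_1,x_2,\ldots$ enumerate the positive rationals, and let $a_r+y_rx$ be a supporting line of $f$ at $x_r$. Both coefficients are nonnegative because $f\ge0$. Let $Q$ equal $e^{-uy_r}$ with probability $2^{-r}e^{-ua_r}$, and $0$ with the remaining probability. Then $2^{-r}e^{-uf(x_r)}\le\E Q^{x_r}\le e^{-uf(x_r)}$, so the corresponding TF--IDF mixtures have the required limit.
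\end{proof}

In practice the document proportion of a term is known but its latent topic distribution is not. The next corollary identifies the best weight to use in that situation.

\begin{corollary}\label{cor:minimax}
Let $\mathcal W_u$ be the set of functions $w$ for which $w(k/\rho)$ is an exact score and $w(1)=u$. For $K>0$ and rational $x\ge1$, the worst-case relative error
\[
\sup_{w\in\mathcal W_u}\max\left\{\frac{\hat w}{w(x)}-1,\;K\left(1-\frac{\hat w}{w(x)}\right)\right\}
\]
is minimized uniquely by the BM25 weight $\hat w=f_K(x)\,u$. When $K=1$, the same holds for every rational $x>0$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $w(x)=-\log\E Q^x$ with $\E Q=e^{-u}$. For $x\ge1$ we have $(\E Q)^x\le\E Q^x\le\E Q$, so $u\le w(x)\le xu$. The binary and raw schemes attain the two ends. The supremum is therefore the larger of $\hat w/u-1$ and $K(1-\hat w/(xu))$. The first is strictly increasing in $\hat w$, the second is strictly decreasing, and they meet at $\hat w=f_K(x)u$. For $x<1$ the ends of the interval are interchanged, which does not affect the meeting point when $K=1$.
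\end{proof}

\citet{Robertson1994} introduced $f_K$ as a convenient curve with the qualitative shape of a two-Poisson weight. Corollary~\ref{cor:minimax} yields the formula itself, with $K$ as the cost of understating the evidence relative to the cost of overstating it.

\section{From TF--IDF back to Fisher's exact test}\label{sec:fisher}

So far the document proportion has been a known parameter. In this section it is estimated from the same collection that is being scored.

Fix $i$ and $j$, and let $d\ge2$. Let $s_{ij}\ge0$ be a function of $n_{ij}$ that vanishes when $n_{ij}=0$, such as $n_{ij}$ or $f(n_{ij}/\rho_j)$. For $s\ge0$ and $1\le b\le d$, put
\[
p(s,b)\defeq\prod_{\ell=b}^{d-1}\frac{\ell}{\ell+s}=\frac{\Gamma(b+s)\Gamma(d)}{\Gamma(b)\Gamma(d+s)}.
\]
Define $F_{ij}\defeq p(s_{ij},b_i)$ if $n_{ij}\ge1$, and $F_{ij}\defeq1$ otherwise. When $s_{ij}=n_{ij}\ge1$, we have
\[
F_{ij}=\binom{n_{ij}+b_i-1}{n_{ij}}\Big/\binom{n_{ij}+d-1}{n_{ij}},
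\]
which is the one-tailed Fisher's exact test $p$-value for Table~\ref{tab:contingency}. Theorem~\ref{thm:main} suggests this table. Under the TF--IDF null, each further occurrence within a document has the same probability as a first occurrence in another document, so the two columns count comparable trials.

\begin{table}[th]
\centering
\begin{tabular}{lcc}
 & Occurrences in the $j$'th document & Other documents\\
\midrule
Term present & $n_{ij}$ & $b_i-1$\\
Term absent & $0$ & $d-b_i$\\
Column total & $n_{ij}$ & $d-1$\\
\midrule
\end{tabular}
\caption{The contingency table that corresponds to TF--IDF.}
\label{tab:contingency}
\end{table}

The first column total is itself the statistic under test, so the usual proof of validity for Fisher's test does not apply. We prove validity under the following composite null hypothesis, in which $q$ denotes the geometric mean of the probabilities $q_\ell=\Pr(n_{i\ell}\ge1)$ over $\ell\ne j$:
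\[
\mathcal H_0:\quad n_{i1},\ldots,n_{id}\text{ are independent, and }\Pr(s_{ij}\ge s)\le q^s\text{ for all }s>0.
\]
This covers the nulls of Corollary~\ref{cor:bernstein}, with unknown $u$ and arbitrary document lengths. Indeed, suppose that documents are independent with $\Pr(n_{i\ell}\ge k)=e^{-uf(k/\rho_\ell)}$ for $k\le n_\ell$. Then $q=e^{-uA_j}$, where $A_j$ is the mean of $f(1/\rho_\ell)$ over $\ell\ne j$, and $\mathcal H_0$ holds for $s_{ij}=f(n_{ij}/\rho_j)/A_j$. The constant $A_j$ is known, and equals one when lengths are equal. The hypothesis also covers independent, identically distributed binomial counts with $s_{ij}=n_{ij}$. In that case $k$ occurrences require each of $k$ independent waiting times to be at most the document length.

\begin{theorem}\label{thm:fisher}
The quantity $F_{ij}$ has the following properties.
\begin{enumerate}[(a)]
\item Under $\mathcal H_0$, $\Pr(F_{ij}\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$.
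\item In every collection with $n_{ij}\ge1$, and for every $c\ge\max\{0,(s_{ij}-1)/2\}$,
\begin{equation}\label{eq:lower}
-\log F_{ij}\ge s_{ij}\log\frac{d+c}{b_i+c}.
\end{equation}
\item In every collection with $s_{ij}=n_{ij}\ge1$,
\[
\frac{2b_i}{2b_i+n_{ij}-1}\,\TFIDF(i,j)\le-\log F_{ij}\le\TFIDF(i,j).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part (a), we may assume $0<q<1$, since otherwise $F_{ij}=1$ almost surely. For $1\le b\le d-1$, let $s_b>0$ solve $p(s_b,b)=\alpha$, and put $s_d=\infty$. The function $p$ decreases in $s$ and increases in $b$, so $s_1<s_2<\cdots<s_d$. Let $B$ be the number of documents other than the $j$'th that contain the term. The event $F_{ij}\le\alpha$ is the event $s_{ij}\ge s_{B+1}$. By independence,
\begin{equation}\label{eq:size}
\Pr(F_{ij}\le\alpha)\le\E\,q^{s_{B+1}}.
\end{equation}

We next reduce to the case in which all the $q_\ell$ equal $q$. If $q_\ell<q<q_{\ell'}$, replace this pair by $q$ and $q_\ell q_{\ell'}/q$. The product is unchanged and the sum decreases. The probability that both documents contain the term is thus unchanged, and the probability that at least one does is reduced. Hence $B$ decreases stochastically, and the right side of Eq.~\eqref{eq:size} can only increase. After finitely many replacements, $B$ is binomial with parameters $d-1$ and $q$.

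Let $I_q(a,r)$ be the beta distribution function with parameters $a$ and $r$, evaluated at $q$. Differentiation in $q$ verifies that, for $a,r>0$,
\[
I_q(a,r+1)-I_q(a+1,r)=\frac{\Gamma(a+r+1)}{\Gamma(a+1)\Gamma(r+1)}\,q^a(1-q)^r.
\]
Write $R_b(s)=I_q(b+s,d-b)$. Taking $a=b-1+s$ and $r=d-b$ gives
\[
\Pr(B=b-1)\,q^s=p(s,b)\,\big(R_{b-1}(s)-R_b(s)\big)
\]
for $s>0$ and $1\le b\le d-1$. Consequently,
\begin{align*}
\E\,q^{s_{B+1}}&=\alpha\sum_{b=1}^{d-1}\big(R_{b-1}(s_b)-R_b(s_b)\big)\\
&=\alpha\Big(R_0(s_1)-R_{d-1}(s_{d-1})+\sum_{b=1}^{d-2}\big(R_b(s_{b+1})-R_b(s_b)\big)\Big).
\end{align*}
A beta variable increases stochastically with its first parameter, so each $R_b$ is decreasing in $s$. The last sum is therefore nonpositive, and the whole expression is at most $\alpha$.

For parts (b) and (c), write $s=s_{ij}$, so that $-\log F_{ij}=\sum_{\ell=b_i}^{d-1}\log(1+s/\ell)$. Suppose first that $s\ge1$, and put $c_0=(s-1)/2$. The mean of the convex function $1/x$ over $[\ell,\ell+s]$ is at least its mean over the concentric interval $[\ell+c_0,\ell+c_0+1]$. Since $1/x$ decreases, it is also at most its mean over $[\ell,\ell+1]$. Thus
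\[
s\log\frac{\ell+c_0+1}{\ell+c_0}\le\log\Big(1+\frac s\ell\Big)\le s\log\frac{\ell+1}{\ell}.
\]
Summing over $\ell$ gives Eq.~\eqref{eq:lower} with $c=c_0$, and also the upper bound in part (c). If $s<1$, then $\log(1+s/\ell)\ge s\log(1+1/\ell)$, which gives Eq.~\eqref{eq:lower} with $c=0$. Increasing $c$ only weakens the bound. Finally, $1/(x+c_0)\ge b_i/((b_i+c_0)x)$ for $x\ge b_i$. Integrating from $b_i$ to $d$ gives the lower bound in part (c).
\end{proof}

Part (c) places no condition on document lengths or on the counts in other documents. Its two bounds coincide when $n_{ij}=1$, and the relative discrepancy never exceeds $(n_{ij}-1)/(2b_i)$.

It remains to ask when the familiar product formula can itself be read as a negative log $p$-value. For a TF transform $f$ and a pseudo-count $c\ge0$, take $s_{ij}=f(n_{ij}/\rho_j)$ and define
\[
S_c\defeq f(n_{ij}/\rho_j)\log\frac{d+c}{b_i+c},
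\]
with $S_c=0$ if $n_{ij}=0$. We call $S_c$ \emph{calibrated} if $\Pr(S_c\ge t)\le e^{-t}$ for all $t>0$, all $d$, all document lengths, and all distributions satisfying $\mathcal H_0$.

\begin{corollary}\label{cor:half}
Let the TF transform $f$ be a Bernstein function, and let $\kappa=\sup f$. Then $S_c$ is calibrated if and only if $c\ge(\kappa-1)/2$. In particular, no pseudo-count calibrates an unbounded transform, and BM25 is calibrated if and only if $c\ge K/2$.
\end{corollary}

\begin{proof}
If $c\ge(\kappa-1)/2$, then $S_c\le-\log F_{ij}$ by Theorem~\ref{thm:fisher}(b), and calibration follows from Theorem~\ref{thm:fisher}(a).

Now let $c<(\kappa-1)/2$, and suppose that $S_c$ is calibrated. Fix $s$ with $2c+1<s<\kappa$, and fix $\mu>0$. For large $d$, put $q=\mu/d$ and $\rho_j=\lfloor\sqrt d\rfloor$, and let the mean document length tend to infinity with $d$. Let the documents be independent, with $q_\ell=q$ for $\ell\ne j$ and $\Pr(n_{ij}\ge k)=q^{f(k/\rho_j)}$ for $k\le n_j$. Then $\mathcal H_0$ holds.

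Put $t=s\log(1/q)$. Given $B=b-1$, with $b$ fixed, the event $S_c\ge t$ is the event $s_{ij}\ge\sigma$, where
\[
\sigma=t\Big/\log\frac{d+c}{b+c}\longrightarrow s\qquad\text{as }d\to\infty.
\]
Since $f$ is concave and nonnegative with $f(1)=1$, its slope on $[1,\infty)$ is at most one. As $1<s<\kappa$, for large $d$ the first value $f(k/\rho_j)$ that reaches $\sigma$ has $k\le n_j$ and exceeds $\sigma$ by at most $1/\rho_j$. Hence
\[
e^t\Pr(s_{ij}\ge\sigma)\ge e^tq^{\sigma+1/\rho_j}=\Big(\frac{q(d+c)}{b+c}\Big)^{\sigma}q^{1/\rho_j}\longrightarrow\Big(\frac{\mu}{b+c}\Big)^s.
\]
Meanwhile $B$ converges in law to a Poisson variable $Z$ with mean $\mu$. By Fatou's lemma, calibration implies
\begin{equation}\label{eq:necessary}
\E\,(1+X)^{-s}\le1,\qquad\text{where }X=\frac{Z+1+c-\mu}{\mu}.
\end{equation}
The function $(1+x)^{-s}$ has a positive fourth derivative on $(-1,\infty)$, so it lies above its cubic Taylor polynomial at zero. As $\mu\to\infty$, we have $\E X=(1+c)/\mu$, $\E X^2=1/\mu+O(\mu^{-2})$ and $\E X^3=O(\mu^{-2})$. Therefore
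\[
\E\,(1+X)^{-s}\ge1+\frac s\mu\Big(\frac{s-1}{2}-c\Big)+O(\mu^{-2}).
\]
This contradicts Eq.~\eqref{eq:necessary} for large $\mu$. For BM25, $\kappa=K+1$.
\end{proof}

Corollaries~\ref{cor:minimax} and~\ref{cor:half} together single out a formula with no free parameter. Symmetric relative error selects $K=1$, and the least calibrating pseudo-count is then $1/2$. The result is
\[
\frac{2n_{ij}}{n_{ij}+\rho_j}\,\log\frac{d+1/2}{b_i+1/2}.
\]
The denominator $b_i+1/2$ is the one found in the BM25 version of IDF, where it was introduced to smooth an estimated odds ratio \citep{Robertson2009}.

\section{Numerical examples}\label{sec:numerical}

This section illustrates Theorem~\ref{thm:fisher} with $s_{ij}=n_{ij}$. Cases~I and~II of Table~\ref{tab:numerical} are the two settings that \citet{Sheridan2025} chose as typical of real data, and the values of $-\log H_{ij}$ are theirs. Case~III is a larger collection. In Case~I, the gap between TF--IDF and the negative log $p$-value falls from $8.62$ to $1.38$ when Table~\ref{tab:contingency} is used. In Case~III, the gap is below $0.1\%$ of the weight.

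\begin{table}[th]
\centering
\begin{tabular}{lrrr}
 & Case I & Case II & Case III\\
$(n_{ij},b_i,d)$ & $(7,12,175)$ & $(2,3,200)$ & $(5,500,10^5)$\\
\midrule
$\TFIDF(i,j)$ & 18.7592 & 8.3994 & 26.4916\\
$-\log F_{ij}$ & 17.3789 & 8.1167 & 26.4717\\
Eq.~\eqref{eq:lower} with $c=(n_{ij}-1)/2$ & 17.3161 & 8.0961 & 26.4717\\
$-\log H_{ij}$ & 10.1385 & 7.4240 & --\\
\midrule
\end{tabular}
\caption{TF--IDF compared with Fisher's exact test on Table~\ref{tab:contingency} ($F_{ij}$) and on the table of tokens ($H_{ij}$). The latter needs token totals, which Case~III does not specify.}
\label{tab:numerical}
\end{table}

Some gap is needed to pay for estimating the document proportion. Take $d=100$ documents of equal length under the TF--IDF null with $q=0.05$. The event that $b_i=1$ and $n_{ij}\ge10$ has probability $0.95^{99}\times0.05^{10}\approx6.1\times10^{-16}$. Reading TF--IDF literally would assign it a $p$-value of at most $10^{-20}$, which is too small by more than four orders of magnitude. The valid $p$-value at $n_{ij}=10$ is $F_{ij}\approx2.3\times10^{-14}$.

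\section{Conclusion}\label{sec:conclusion}

We have shown that the length-invariant exact scores of bag-of-words models are precisely the TF--IDF mixtures. Those of product form that are exact for every IDF are given by the Bernstein functions. Within this class, the choice of a TF transform is a choice of latent topic distribution, and the BM25 curve is the minimax choice. When document frequencies are estimated, Fisher's exact test on Table~\ref{tab:contingency} supplies a valid $p$-value that tracks TF--IDF in every collection.

The characterization also explains the correction terms met in earlier work. A null with a fixed term rate $0<\lambda<\infty$ has $G(2,\lambda)<G(1,\lambda)^2$, whereas every mixture has $\E Q^2\ge(\E Q)^2$. To obtain TF--IDF exactly, word burstiness must therefore be part of the null hypothesis. By Eq.~\eqref{eq:rate}, exponentially distributed rates provide exactly the right amount. This is the long-document limit of a Dirichlet-multinomial model in which the term has parameter one and the precision is proportional to length.

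The results have definite limits. Length invariance is a modeling assumption. Pivoted normalization replaces $\rho$ by $1-\beta+\beta\rho$, and keeps every scheme in Table~\ref{tab:schemes} exact, since Eq.~\eqref{eq:rate} works for any positive normalizer. The converse in Theorem~\ref{thm:main}, however, concerns full normalization. The exact null of a bounded transform places mass $q^\kappa$ at $Q=1$, an idealization in which a few documents repeat the term until they end. The hypothesis $\mathcal H_0$ uses this null only as an upper bound on the tail. Finally, our theorems concern statistical significance and make no claim about retrieval effectiveness.

Two questions seem worth pursuing. The first is how much of Theorem~\ref{thm:main} survives when Eq.~\eqref{eq:invariance} holds only approximately, a regime that lies between Corollaries~\ref{cor:bernstein} and~\ref{cor:concave}. The second is whether estimating the law of $Q$ for each term, or jointly for related terms, improves on a fixed TF transform in practice.

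\end{document}
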